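# Speed limits of harmonic model predictive control for set-point changes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Harmonic model predictive control (HMPC) replaces the artificial steady state of MPC for tracking (MPCT) with a sinusoid, and can complete set-point changes much faster. This paper determines how large the gain can be. For linear systems with box constraints, we compare the shortest transitions between two admissible steady states that the constraints of each formulation allow. Both use a terminal equality constraint, and MPCT receives two more prediction steps, so that both have the same number of variables.

Suppose that HMPC with frequency $w$ needs $T$ steps. If $\pi/2\le w\le\pi$, MPCT needs at most $T+2$. If $w<\pi/2$, it needs at most
$$\min\{(T+2)\cot^2(w/2),\ 4(T+2)^3/(3\pi^2)\}$$
plus twice its horizon, provided the bounds are symmetric and the constrained outputs vanish at steady state. Both constants are asymptotically sharp. Other systems incur a factor that depends only on the constraint margin of the two steady states. If the frequency may change online and MPCT receives three more steps, the worst-case exponent is exactly four. Finally, on an input-constrained chain of $n\ge4$ integrators with a fixed horizon $N\ge n$, the quadratic-cost HMPC controller tuned to a displacement $d$ settles in a time of order $d^{1/3}$, and no tuning improves this order.

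## I. Introduction

Predictive controllers for tracking remain feasible under set-point changes because their prediction ends at an artificial reference chosen by the optimizer. In *MPC for tracking* (MPCT) [3], this reference is a steady state. With a terminal equality constraint, the system must always be able to stop within the horizon, so a short horizon makes it slow.

Krupa, Limon and Alamo [1], [2] proposed an artificial reference consisting of a constant plus a sinusoid of frequency $w$. On a ball and plate system, their *harmonic MPC* (HMPC) with horizon 5 performs about as well as MPCT with horizon 15. They identify systems with integrators as main beneficiaries, and give heuristic rules for the frequency, including $w\le\pi/2$.

Later work provides a dedicated solver [4] and an extension to sinusoidal targets [5]; see the surveys [6], [7]. In these works, the evidence for the gain in speed is numerical. The transient performance estimates of [8], [9] concern the accumulated cost of controllers with a steady-state reference. We know of no earlier bound on how much faster HMPC can be.

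In this paper we bound the gain for all linear systems, horizons and frequencies. We measure each formulation by the shortest transition that its constraints allow, so the resulting lower bounds on HMPC hold for every cost function. For a given horizon and constraint margin, the gain over MPCT of the same size is at most cubic. We find the best constants for *integrating systems*, which have symmetric bounds on outputs that vanish at steady state. This class includes the case study of [1]. We also show that selecting $w$ online raises the worst-case exponent to exactly four, when MPCT is given three more steps.

The idea is to filter the predictions of HMPC so that their sinusoidal tails cancel. Cancelling an oscillation with delayed copies of a command is the principle of posicast control and input shaping [10]–[12]. Here every prediction receives its own filter, and all the filters are chosen jointly. For a varying frequency, we bound the dual of this selection problem with the Teager–Kaiser energy [13].

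Section II describes the systems considered, and Section III defines the transition times. Section IV states the general bounds and their sharpness. Section V treats chains of integrators, Section VI discusses the choice of $w$, and Section VII concludes. The theorems are proved in the Appendix.

*Notation.* $\mathbb Z_a^b\doteq\{a,\dots,b\}$, and $\mathrm i$ is the imaginary unit. The delay operator is $s$, so that $(sy)_t=y_{t-1}$. Polynomials in $s$ are identified with their coefficient sequences. We set $q(s)\doteq1-2\cos(w)s+s^2$. We write $f\lesssim g$ if $f$ is at most a constant times $g$, and $f\asymp g$ if also $g\lesssim f$.

## II. Problem formulation

Consider the system
$$x_{k+1}=Ax_k+Bu_k,\qquad \zeta_k\doteq(x_k,u_k)\in\mathcal Z\doteq\{(x,u):z_m\le Cx+Du\le z_M\},\tag{1}$$
with $x_k\in\mathbb R^n$ and $z_m<z_M$. A *trajectory* is a sequence satisfying the dynamics, and a *steady state* is a constant trajectory. As in [1], artificial references must lie in a set $\hat{\mathcal Z}$ obtained by slightly tightening the bounds. We use the seminorm
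$$|\zeta|_{\mathcal Z}\doteq\max_i\frac{2\,|(Cx+Du)_{(i)}|}{(z_M-z_m)_{(i)}},$$
in which $\mathcal Z$ has diameter at most 2.

The task is to move between two steady states $\zeta_o,\zeta_r\in\hat{\mathcal Z}$ with $x_o\ne x_r$. We fix a *margin* $\mu\in(0,1]$ such that $\zeta_o+\zeta$ and $\zeta_r+\zeta$ belong to $\mathcal Z$ whenever $|\zeta|_{\mathcal Z}\le\mu$. By convexity, every point of the segment $[\zeta_o,\zeta_r]$ has this margin.

**Definition 1.** System (1) is *integrating* if $z_m=-z_M$ and $Cx+Du=0$ at every steady state.

Our examples have the form
$$u=a(s)y,\qquad |u_t|\le1,\qquad x_t=(y_{t-1},\dots,y_{t-n}),\tag{2}$$
where $a$ has degree $n$, $a(0)\neq0$ and $a(1)=0$. These single-input systems are controllable and integrating. The task is to move from $y\equiv0$ to $y\equiv d$, and we assume that the tightened input bound is at least $1/2$.

## III. Transition times of MPCT and HMPC

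A *plan* of horizon $N$ and frequency $w>0$ is a trajectory $\zeta(t)\in\mathcal Z$, $t\ge0$, that agrees for $t\geq N$ with a *harmonic signal*
$$\zeta_e+\zeta_s\sin(wt)+\zeta_c\cos(wt)$$
lying in $\hat{\mathcal Z}$ for all real $t$. The last requirement is the pair of cone constraints in [1]. Thus plans are the feasible solutions of HMPC, continued along their artificial reference [1, Theorem 1]. The plans of MPCT are those with $\zeta_s=\zeta_c=0$. By aliasing, it suffices to consider $w\in(0,\pi]$.

**Definition 2.** A *transition of length $T$* is a sequence of plans $\zeta^0,\zeta^1,\dots$ of the same horizon such that
$$x^0(0)=x_o,\qquad x^{k+1}(0)=x^k(1),\qquad \zeta^k\equiv\zeta_r\ \text{ for }k\ge T.$$
The least possible length, which may be infinite, is denoted by

- $\tau_{\rm T}(N)$ if all plans are MPCT plans,
- $\tau_{\rm H}(N,w)$ if all plans have frequency $w$,
- $\tau_{\rm A}(N)$ if plan $k$ may have any frequency $w_k$.

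Clearly $\tau_{\rm A}(N)\le\tau_{\rm H}(N,w)\le\tau_{\rm T}(N)$. The variables $\zeta_s,\zeta_c$ amount to two prediction steps, so MPCT with horizon $N+2$ has as many decision variables as HMPC with horizon $N$.

**Remark 1.** These times also limit controllers that converge only asymptotically. Suppose that the HMPC closed loop, started at $x_o$, is at time $k$ in a state from which $x_r$ can be reached admissibly in $N$ steps. Appending those steps gives a transition. Hence $k\ge\tau_{\rm H}(N,w)-N$, whatever the cost function.

Given a transition, let $\zeta_k\doteq\zeta^k(0)$ for $k\geq 0$ and $\zeta_k\doteq\zeta_o$ for $k<0$. We extend each plan into the past by $\zeta^k(t)\doteq\zeta_{k+t}$ for $t<0$. It is then a trajectory in $\mathcal Z$ on all of $\mathbb Z$, and
$$x^k(t)=x_{k+t},\qquad t\le1.\tag{3}$$

For system (2) we index plans by absolute time. Plan $k$ is then a sequence $y^k$ that agrees with the realized output $y$ for $t\le k$, satisfies $|a(s)y^k|\le1$, and is harmonic (constant for MPCT) for $t\ge k+N-n$. A transition of length $T$ has $y_t=0$ for $t<0$ and $y_t=d$ for $t\ge T-n$.

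## IV. Limits on the speed of HMPC

We first show how to convert a harmonic transition into an MPCT transition with $L$ more prediction steps.

**Definition 3.** A *filter bank* for $T$, $L$ and frequencies $w_0,\dots,w_{T+L-1}$ is an array of real numbers $\rho_{k,l}$, $k\in\mathbb Z_0^{T+L-1}$, $l\in\mathbb Z_0^L$, such that
$$\sum_{l=0}^L\rho_{k,l}e^{\mathrm iw_kl}=0\quad\text{for all }k,\qquad\quad \sum_{l=0}^L\rho_{t+l,l}=1\quad\text{for }t\in\mathbb Z_0^{T-1}.\tag{4}$$
Its *weight* is $\sum_{k,l}|\rho_{k,l}|$.

**Lemma 1.** Suppose that there is a transition of length $T$, horizon $N$ and frequencies $w_k$, and a corresponding filter bank of weight at most $\Delta$. Let $N'\doteq N+L$. Then
$$\tau_{\rm T}(N')\le\begin{cases}2\Delta/\mu+N'&\text{for every system (1)},\\ \Delta+2N'&\text{for integrating systems.}\end{cases}\tag{5}$$

*Proof.* Consider the trajectory
$$F(t)\doteq\sum_{k,l}\rho_{k,l}\,\zeta^k(t-l).$$
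By the first condition in (4), it is constant for $t\ge N'$. The increment $x_{t+1}-x_t$ vanishes unless $t\in\mathbb Z_0^{T-1}$. Hence (3) and the second condition in (4) show that the state component of $F(1)-F(0)$ is
$$\sum_{k,l}\rho_{k,l}(x_{k-l+1}-x_{k-l})=x_r-x_o.$$
Let $\delta\doteq\zeta_r-\zeta_o$. Define $G(t)\doteq\delta+F(t)-F(t+1)$ for $t\ge0$, and $G(t)\doteq0$ for $t<0$. The state component of $G(0)$ is zero, so $G$ is a trajectory. It equals $\delta$ for $t\ge N'$.

Take $\gamma_0,\dots,\gamma_{M-1}\ge0$ with sum one, let $\gamma_i=0$ for all other $i$, and put
$$\eta^j(t)\doteq\zeta_o+\sum_{i=0}^j\gamma_iG(t-i).$$
The trajectory $\eta^0$ starts at $x_o$, and $\eta^j$ and $\eta^{j+1}$ have the same state at time $j+1$. From time $j+N'$ on, $\eta^j$ rests on $[\zeta_o,\zeta_r]$. Thus the sequences $\eta^j(j+\cdot)$ form an MPCT transition of length $M-1+N'$, provided they stay in $\mathcal Z$.

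It suffices to check this for $j\le M-1$ and $t\ge j$. In that range, $\eta^j(t)$ differs from a point of the segment by
$$E\doteq\sum_{i=0}^j\gamma_i\big(F(t-i)-F(t-i+1)\big).$$

For a general system, take $M=\lceil2\Delta/\mu\rceil$ and $\gamma_i=1/M$. Then $E=(F(t-j)-F(t+1))/M$, so $|E|_{\mathcal Z}\le2\Delta/M\le\mu$.

For an integrating system, $|F(t)|_{\mathcal Z}\le\Delta$ for all $t$, and $|F(t)|_{\mathcal Z}=0$ for $t\ge N'$. Take $M=\lceil\Delta\rceil+N'$ and
$$\gamma_i=c\,(1-2^{-1-\lfloor i/N'\rfloor}),\qquad i\in\mathbb Z_0^{M-1}.$$
The sum of these numbers is at least $c(M-N')$, so normalizing it to one gives $c\le1/\Delta$. Summation by parts yields
$$E=\gamma_jF(t-j)-\sum_{i=0}^j(\gamma_i-\gamma_{i-1})F(t-i+1).$$
The terms with $i\le j-N'$ have seminorm zero, and the $\gamma_i$ are nondecreasing. Therefore $|E|_{\mathcal Z}\le\Delta(2\gamma_j-\gamma_{j-N'})=\Delta c\le1$. ∎

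The next theorem is our main bound. The case $L=2$ compares formulations of the same size.

**Theorem 1 (Fixed frequency).** Let $w\in(0,\pi]$, let $L\ge2$ be even, and suppose that $S\doteq\tau_{\rm H}(N,w)+L$ is finite.

(i) If $Lw\ge\pi$, then $\tau_{\rm T}(N+L)\le S$.

(ii) If $Lw<\pi$, then (5) holds with
$$\Delta=\min\Big\{S\cot^2\frac{Lw}4,\ \ \frac{16\,S^3}{3\pi^2L^2}\Big\}.\tag{6}$$

*Proof.* See Appendix B.

For integrating systems, neither constant in (6) can be reduced.

**Theorem 2 (Sharpness).** Fix an even $L\ge2$ and let $N=L+2$. For each $w\in(0,\pi/L)$ there is a system $\Sigma_w$ of the form (2), with $L+4$ states, such that the following hold.

(i) For fixed $w$, there is a sequence of displacements along which $\tau_{\rm H}(N,w)\to\infty$ and
$$\tau_{\rm T}(N+L)/\tau_{\rm H}(N,w)\to\cot^2(Lw/4).$$

(ii) For $w=\pi/(3p)$ with integer $p\to\infty$, there are displacements for which
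$$\tau_{\rm H}(N,w)=(1+o(1))\frac\pi w,\qquad\tau_{\rm T}(N+L)=(1+o(1))\frac{16\,\tau_{\rm H}(N,w)^3}{3\pi^2L^2}.$$

(iii) For $L=2$, these examples have $\tau_{\rm T}(N+1)=\infty$.

*Proof.* See Appendix C.

**Remark 2.** The stability theorem of [1] assumes that $N$ is at least the controllability index, whereas $\Sigma_w$ has index $N+2$. The constants remain sharp under that assumption. Replace each example by
$$x^+=Ax+Bu+u',\qquad x'^+=x'+u',\qquad |u|\le 1,\quad\|u'\|_\infty\le\varepsilon,$$
with $x'=0$ at both ends. This system is integrating. Its controllability index is two, because $[A-I\ \ B]$ has full row rank.

Taking $u'=0$ shows that $\tau_{\rm H}$ does not increase. For small $\varepsilon$, $\tau_{\rm T}(N+L)$ does not decrease. Indeed, MPCT transitions of a given length are determined by finitely many bounded inputs, so as $\varepsilon\to0$ they accumulate at a transition of the original system.

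A natural extension of HMPC is to select the frequency at every sample time. The gain then remains polynomial.

**Theorem 3 (Online frequency).** If $T\doteq\tau_{\rm A}(N)$ is finite, then (5) holds with $L=3$ and $\Delta=81\,T^4$.

*Proof.* See Appendix D.

Theorem 4 below shows that the exponent four cannot be lowered.

**Remark 3.** Bound (5) concerns the constraints of MPCT, and a given quadratic cost need not attain it. However, a time-invariant linear program attains its first line up to a factor of order $N'^2$. Restrict the artificial reference to $\zeta_o+\lambda\delta$ with $\lambda\in[0,1]$, and minimize
$$\sum_{t=0}^{N'-1}(t+1)\,|\zeta(t)-\zeta_o-\lambda\delta|_{\mathcal Z}+2\Delta(N'^2+1)(1-\lambda).$$
Shifting the optimal plan lowers its cost by $\sigma\doteq\sum_t|\zeta(t)-\zeta_o-\lambda\delta|_{\mathcal Z}$. If $\sigma<\mu/2$, we may also add $\min\{\mu/(4\Delta),1-\lambda\}\,G$ to the shifted plan, since $|G(t)-\delta|_{\mathcal Z}\le2\Delta$ for $t\ge0$. This either gives $\lambda=1$ or lowers the cost by at least $\mu/2$. Hence, within $1+4(N'^2+1)\Delta/\mu$ samples, the closed loop reaches a state that can be steered admissibly to $x_r$ in $N'$ steps.

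## V. Comparison on a chain of integrators

This section considers (2) with $a(s)=(1-s)^n$, for fixed $N\ge n\ge4$. Implied constants depend only on $n$ and $N$ unless stated otherwise.

### A. Minimum transition times

**Theorem 4.** As $d\to\infty$,
$$\tau_{\rm T}(N)\asymp d,\qquad\min_w\tau_{\rm H}(N,w)\asymp d^{1/3},\qquad\tau_{\rm A}(N)\asymp d^{1/4}.$$

*Proof.* See Appendix E.

Without a terminal constraint, the minimum time is of order $d^{1/n}$. A fixed frequency therefore misses the optimal order for every $n\geq4$. An online frequency recovers it for $n=4$ and misses it for $n\ge5$. The transition that attains $d^{1/4}$ uses parametric resonance: the velocity swings back and forth, and varying $w$ during each swing increases its amplitude.

### B. Closed-loop behaviour

The controller of [1] applies the first input of the plan that minimizes
$$\sum_{t=0}^{N-1}\big(\|x(t)-x_h(t)\|_Q^2+\|u(t)-u_h(t)\|_R^2\big)+V_h,$$
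where $(x_h,u_h)$ is the harmonic signal of the plan and
$$V_h=\|x_e-x_r\|^2_{T_e}+\|u_e-u_r\|^2_{S_e}+\|x_s\|^2_{T_h}+\|x_c\|^2_{T_h}+\|u_s\|^2_{S_h}+\|u_c\|^2_{S_h}.$$
This controller attains the cube-root order.

**Theorem 5 (Closed loop).** Let the chain start at rest at the origin.

(i) For all weights, set-points and fixed frequencies, $|y_k|\lesssim k+1$ under MPCT and $|y_k|\lesssim(k+1)^3$ under HMPC.

(ii) Fix $Q,R\succ0$. There are $c_1,c_2,c_3>0$, depending only on $n,N,Q,R$, such that for every $d\geq1$ the HMPC controller with $w=c_1d^{-1/3}$ and suitable positive definite diagonal offset weights satisfies
$$|y_k-d|\le c_2\,d\,\exp(-c_3\,k\,d^{-1/3}),\qquad k\ge0.$$

*Proof.* See Appendix F.

Thus the best tuning of HMPC settles within any fixed percentage of $d$ in a time of order $d^{1/3}$. Every tuning of MPCT needs a time of order at least $d$.

## VI. Consequences for the selection of $w$

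### A. Upper bound on useful frequencies

The rule $w\le\pi/2$ is motivated in [1] by the zero-order hold. Theorems 1 and 2 with $L=2$ show that $\pi/2$ is an exact threshold. For $w\in[\pi/2,\pi]$, HMPC shortens the minimum transition by at most two samples relative to MPCT of the same size. For each $w<\pi/2$, some system gains a factor approaching $\cot^2(w/2)>1$.

More generally, Theorem 1(i) says that a harmonic reference is worth at most about half of its period in additional horizon.

**Example 1.** The ball and plate system of [1] is integrating, with $N=5$ and $w=0.3254$. Taking $L=2$ and $L=10$ gives, for every set-point change,
$$\tau_{\rm T}(7)\le37.2\,(\tau_{\rm H}(5,w)+2)+14,\qquad\tau_{\rm T}(15)\le\tau_{\rm H}(5,w)+10.$$
Horizon 15 is also the one found experimentally in [1]. The theorem shows that it is sufficient in terms of minimum times, but not that it is necessary.

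### B. Dependence on the size of the set-point change

On the chain of Section V, Theorems 1 and 4 give $\tau_{\rm H}(N,w)\gtrsim w^2d$ for large $d$. Attaining the order $d^{1/3}$ therefore requires $w\lesssim d^{-1/3}$. On this system, a frequency computed from the plant alone can improve the transition time only by a constant factor. In the extremal examples of Theorem 2(ii), half a period of the reference asymptotically equals the duration of the whole transition.

## VII. Conclusions

For a given horizon and constraint margin, the minimum transition time of HMPC is at least of the order of the cube root of that of MPCT with the same number of variables. For integrating systems we have found the sharp constants. Online selection of the frequency replaces the cube root with a fourth root, measured against MPCT with three more steps. Chains of integrators attain both exponents, and the quadratic-cost controller settles in the cube-root order. We have not constructed a practical online rule for $w$ that attains the fourth root.

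## Appendix

### A. Auxiliary properties

**Property 1.** For $\theta\in[0,\pi]$,
$$f(\theta)\doteq\frac{4\theta^3}{3\pi^2}-\theta+2\arcsin\frac{\sin\theta}2\ \ge\ 0.$$

*Proof.* Both $f$ and $f'$ vanish at $0$ and at $\pi/2$, and
$$\frac{f''(\theta)}\theta=\frac8{\pi^2}-6g(\theta),\qquad g(\theta)\doteq\frac{\sin\theta}{\theta\,(4-\sin^2\theta)^{3/2}}.$$
The derivative
$$(\log g)'=\cot\theta\,\frac{4+2\sin^2\theta}{4-\sin^2\theta}-\frac1\theta$$
is negative on $[\pi/2,\pi)$. On $(0,\pi/2)$, with $t=\tan\theta$, it has the sign of
$$\arctan t-\frac{t(4+3t^2)}{4+6t^2}.$$
This function starts at zero and tends to $-\infty$. Its derivative has the sign of $20+6t^2-18t^4$, so the function changes sign exactly once. Thus $g$ strictly increases and then strictly decreases, and $f''$ has at most two zeros in $(0,\pi)$.

A further zero of $f$ in $(0,\pi]$ would give four distinct zeros of $f'$ by Rolle's theorem, and hence three of $f''$ in $(0,\pi)$. So $f$ vanishes only at $0$ and $\pi/2$. It is positive just to the right of $0$ because $8/\pi^2>3/4$, and $f(\pi)=\pi/3>0$. ∎

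**Property 2.** Consider the chain of Section V and let $j\in\mathbb Z_1^n$. Let $Y:\mathbb R\to\mathbb R$ equal $0$ on $(-\infty,0]$ and $d$ on $[T_0,\infty)$, with $Y^{(j-1)}$ Lipschitz with constant $2^{-n}$. Suppose that for each integer $k\in[0,T_0)$ there is a scalar harmonic signal $h_k$ such that

- $h_k$ and $Y$ have the same derivatives of orders $0,\dots,j-1$ at $k$, and
- $|h_k^{(j)}|\le2^{-n}$ on $\mathbb R$.

Then there is a transition of length $\lceil T_0\rceil+n$ with references $h_k$, where $h_k\equiv d$ for $k\ge T_0$.

*Proof.* Let $y^k$ sample the function equal to $Y$ up to time $k$ and to $h_k$ afterwards. The derivative of order $j-1$ of this function is Lipschitz with constant $2^{-n}$. Its differences of order $j$ are therefore bounded by $2^{-n}$, and those of order $n$ by $2^{-j}\le1/2$. The same holds for $h_k$ at all real times. Since $N\ge n$, each $y^k$ is a plan. ∎

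### B. Proof of the bound for a fixed frequency

*Proof of Theorem 1.* Take a transition of length $T=\tau_{\rm H}(N,w)$.

(i) Let $l_0\le L$ be the first index with $l_0w\ge\pi$. The angular gaps between $1$, $e^{\mathrm iw(l_0-1)}$ and $e^{\mathrm iwl_0}$ are at most $\pi$, so the convex hull of these points contains $0$. Hence there are $r_0,\dots,r_L\ge0$ with
$$\sum_lr_l=1,\qquad\sum_lr_le^{\mathrm iwl}=0.\tag{7}$$
The trajectory $\sum_lr_l\zeta^k(t-l)$ lies in $\mathcal Z$ and equals $\zeta_e^k\in\hat{\mathcal Z}$ for $t\ge N+L$. By (3), its states at $t=0$ and $t=1$ are $\sum_lr_lx_{k-l}$ and $\sum_lr_lx_{k+1-l}$. These trajectories therefore form an MPCT transition of length $T+L$.

(ii) Let $\ell=L/2$ and
$$r(s)=\frac{1-2\cos(\ell w)s^\ell+s^L}{2-2\cos(\ell w)}.$$
Its coefficients satisfy (7), and
$$\kappa\doteq\sum_l|r_l|=\frac{1+\cos\ell w}{1-\cos\ell w}=\cot^2\frac{Lw}4\le\frac{16}{L^2w^2}.$$
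Let $c(t)=1-\beta\cos(w(t-S/2))$ with $\beta\in\mathbb R$. By (7), $\rho_{k,l}=c(k+\sigma)\,r_l$ is a filter bank for every $\sigma\in[0,1]$. Averaging over $\sigma$ shows that one of these banks has weight at most $\kappa\int_0^S|c(t)|\,dt$.

The choice $\beta=0$ gives the first term of (6). Put $\theta=wS/2$. If $\theta\ge\pi$, then $\kappa S\le4S^3/(\pi^2L^2)$, so the first term is the minimum.

If $\theta<\pi$, take $\alpha=\arcsin(\frac12\sin\theta)\in(0,\theta)$ and $\beta=1/\cos\alpha$. On $[0,S]$, the function $c$ is negative exactly where $|w(t-S/2)|<\alpha$. By Property 1,
$$\int_0^S|c|=\frac2w\Big(\theta-2\alpha-\frac{\sin\theta-2\sin\alpha}{\cos\alpha}\Big)=\frac2w(\theta-2\alpha)\le\frac{w^2S^3}{3\pi^2}.$$
Multiplying by $\kappa$ gives the second term of (6). Lemma 1 completes the proof. ∎

### C. Proof of sharpness

*Proof of Theorem 2.* Keep $\ell$ and $\kappa$ as above, and define
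$$\Phi(s)=\sum_{l=0}^L\Phi_ls^l,\qquad\Phi_l=\frac{1+\cos\ell w-2\cos(w(l-\ell))}{1-\cos\ell w}.$$
Then $|\Phi_l|\le1$ and $\Phi_0=\Phi_L=1$. Let $\Sigma_w$ be (2) with $a=(1-s)^2q\,\Phi$, so that $n=L+4=N+2$. Since $q$ annihilates sinusoids of frequency $w$, the polynomial $W=q\Phi$ satisfies
$$W_l=\kappa\,q(1),\qquad l\in\mathbb Z_2^L.$$

*Lower bound for MPCT.* Consider a transition of length $T$ and horizon $N+L$. Plan $y^k$ is constant for $t\ge k+L-2$. Its second difference $\eta^k=(1-s)^2y^k$ therefore vanishes for $t\ge k+L$, and
$$\sum_{t=k+1}^{k+L-1}\eta^k_t=-(y_k-y_{k-1}).$$
With $\eta=(1-s)^2y$, the input planned for time $k+L+1$ is thus
$$(W\eta^k)_{k+L+1}=-\kappa\,q(1)(y_k-y_{k-1})+W_{L+1}\eta_k+W_{L+2}\eta_{k-1}.$$
Sum over $k\in\mathbb Z_0^{T-1}$. The terms in $\eta$ telescope to zero, and each input is bounded by one. Hence
$$\tau_{\rm T}(N+L)\ge\kappa\,q(1)\,d.\tag{8}$$

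*Upper bound for HMPC.* Let $b_m\doteq1+s+\dots+s^{m-1}$. Take $m\geq2$ and a polynomial $V$, divisible by $q$, with coefficients in $[-1,1]$. The sequence $v=Vb_m/(m+2L)$ satisfies
$$|v_t|\le\frac m{m+2L},\qquad|v_t-v_{t-1}|\le\frac2{m+2L}.$$
Let $y$ solve $(1-s)q\,y=v$ from rest. Since $q$ divides $v$, we have $y_t=d$ for $t\geq\deg v-2$, where $q(1)d=V(1)m/(m+2L)$.

Obtain $v^k$ from $v$ by setting its entries after time $k$ to zero, and let $y^k$ be the corresponding output. This sequence is harmonic for $t\ge k-2=k+N-n$, and the input of that harmonic signal is zero.

The planned input is $\Phi(1-s)v^k$. Each of its values combines $L+1$ increments of $v^k$ with coefficients in $[-1,1]$, and at most one of these increments is the final drop $-v_k$. The input is therefore bounded by one, so $y^k$ is a plan. Together with (8), this gives
$$\tau_{\rm H}(N,w)\le\deg V+m+L+1,\qquad\tau_{\rm T}(N+L)\ge\kappa\,V(1)\frac m{m+2L}.\tag{9}$$

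Take $m=\lceil\sqrt p\,\rceil$ and let $p\to\infty$.

For (i), let $V=b_p\,r$, where $r$ is a nonnegative solution of (7) of degree at most $\lceil\pi/w\rceil$. Then (9) gives $\tau_{\rm H}\le(1+o(1))p$ and $\tau_{\rm T}\ge(1-o(1))\kappa p$.

For (ii), let $V=b_p\,(1-s^p+s^{2p})$. The second factor is the unity-magnitude input shaper of [12]. It vanishes at $e^{\pm\mathrm iw}$ because $wp=\pi/3$. Since $\kappa=(1+o(1))144p^2/(\pi^2L^2)$, (9) gives
$$\tau_{\rm H}\le(1+o(1))\,3p,\qquad\tau_{\rm T}\ge(1-o(1))\frac{16(3p)^3}{3\pi^2L^2}.$$

In both cases, Theorem 1 forces the two inequalities to be asymptotic equalities.

For (iii), an MPCT plan of horizon $N+1=n-1$ is constant for $t\ge k-1$. Thus $y_k=y_{k-1}$ for every $k$, and the system cannot move. ∎

### D. Proof of the bound for an online frequency

*Proof of Theorem 3.* Take a transition of length $T$, assigning any frequency to the plans with $k\ge T$. Minimizing the weight subject to (4), with $L=3$, is a linear program.

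Its dual maximizes $\sum_t\xi_t$ over sequences $\xi$ supported on $\mathbb Z_0^{T-1}$, subject to the following condition: for each $k\in\mathbb Z_0^{T+2}$, there is a sinusoid $g_t=\alpha\cos(w_kt+\phi)$ with
$$|\xi_t-g_t|\le1,\qquad t\in\mathbb Z_{k-3}^k.\tag{10}$$
The dual is feasible. By strong duality and Lemma 1, it suffices to show that every feasible $\xi$ satisfies $M\doteq\max_t|\xi_t|\le81T^3$. We may assume $M\ge1$.

Consider the Teager–Kaiser energy $E_t(\xi)\doteq\xi_t^2-\xi_{t-1}\xi_{t+1}$. On the sinusoid $g$ it takes the constant value $E(g)=\alpha^2\sin^2w_k$, and
$$|g_k-g_{k-2}|\le2\sqrt{E(g)}.$$
By (10), for $t=k-2$ and $t=k-1$,
$$|E_t(\xi)-E(g)|\le2(2M+1)\le6M.$$
Hence $E_{k-1}(\xi)\le E_{k-2}(\xi)+12M$. Since $E_{-2}(\xi)=0$, for $k\in\mathbb Z_0^{T-1}$ we obtain $E_{k-2}(\xi)\le12Mk$ and $E(g)\le12MT$. It follows that
$$|\xi_k-\xi_{k-2}|\le2+2\sqrt{12MT}\le9\sqrt{MT}.$$
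Summing from $\xi_{-2}=\xi_{-1}=0$ gives $M\le9T\sqrt{MT}$, that is, $M\le81T^3$. ∎

### E. Proof of the transition times of the chain

*Proof of Theorem 4.* In an MPCT plan of any fixed horizon $N'\geq n$, the sequence $(1-s)y^k$ vanishes for $t>k+N'-n$. Its differences of order $n-1$ are bounded by one. Solving backwards gives
$$|y_k-y_{k-1}|\lesssim1.\tag{11}$$
Thus $\tau_{\rm T}(N')\gtrsim d$. Taking $N'=N+2$ in Theorem 1 and $N'=N+3$ in Theorem 3 gives the other two lower bounds.

The upper bounds use Property 2.

*MPCT.* Take $j=1$, a ramp $Y$ of slope $2^{-n}$, and constant references.

*Fixed frequency.* Take $j=3$, $w=1/T_0$ and $Y(t)=d\,Y_0(t/T_0)$, where $Y_0$ is a fixed smooth step on $[0,1]$. The harmonic signal matching $Y,Y',Y''$ at $k$ satisfies
$$|h_k'''|\le w^2|Y'(k)|+w|Y''(k)|\lesssim d/T_0^3.$$
The same bound holds for $Y'''$, so some $T_0\asymp d^{1/3}$ suffices.

*Online frequency.* Take $j=4$. We build the velocity from the polynomial
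$$\psi(\sigma)\doteq7\sigma-10\sigma^3+3\sigma^5=\sigma(1-\sigma^2)(7-3\sigma^2),\qquad\sigma\in[0,1].$$
It vanishes at both endpoints and satisfies
$$\psi''=-\frac{60}{7-3\sigma^2}\,\psi,\qquad\psi'(0)=7,\qquad\psi'(1)=-8,\qquad\int_0^1\psi=\frac32.$$
Let $\lambda=\sqrt{8/7}$ and $t_i=\lambda^i/(\lambda-1)$ for $i\in\mathbb Z$, so that $t_{i+1}-t_i=\lambda^i$. For an even integer $J$, define $X(t)=0$ for $t\le0$ and
$$X(t)=\begin{cases}(-1)^i\lambda^{3i}\,\psi\big((t-t_i)/\lambda^i\big),&t\in[t_i,t_{i+1}],\ i<J,\\[2pt] 7\lambda^{3J}\sin\big((t-t_J)/\lambda^J\big),&t\in[t_J,t_J+\pi\lambda^J].\end{cases}$$
Extend $X$ symmetrically about the midpoint of the last interval. Its support is $[0,T_0]$ with $T_0=2t_J+\pi\lambda^J$.

At every junction $X=X''=0$, and the slopes agree because $8\lambda^{2i}=7\lambda^{2i+2}$. Also, $X,X',X''$ tend to zero at the ends of the support, and $X'''$ is bounded uniformly over the pieces. Thus $X''$ is Lipschitz with an absolute constant.

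On the piece of index $i\le J$ and on its mirror image,
$$X''(t)=-w(t)^2X(t),\qquad0<w(t)\le4\lambda^{-i}.$$
The sinusoid of frequency $w(t)$ that matches $X$ and $X'$ at $t$ therefore also matches $X''$. Its third derivative is bounded by $w(t)^3|X(t)|+w(t)^2|X'(t)|$, which is at most an absolute constant.

The areas of the pieces with $i<J$ form an alternating geometric series, so
$$\int X\ge14\lambda^{4J}-3\lambda^{4J}=11\lambda^{4J}.$$
Set $Y(t)=d\int_0^tX\big/\!\int X$. Let $h_k$ be the primitive of the matching sinusoid at $k$, scaled by the same factor, with $h_k(k)=Y(k)$. Property 2 applies once $d/\lambda^{4J}$ is below a constant depending on $n$. The least such even $J$ gives $T_0\asymp d^{1/4}$. ∎

### F. Proof of the closed-loop estimates

*Proof of Theorem 5.* (i) The claim for MPCT follows from (11). For HMPC, the sequence $v^k=(1-s)q\,y^k$ vanishes for $t\ge k+N-n+3$. Moreover, $(1-s)^{n-1}v^k=q\,u^k$ is bounded by 4. Solving backwards shows that $v=(1-s)q\,y$ satisfies $|v_k|\lesssim1$.

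The three roots of $(1-s)q$ have modulus one. The coefficients of $1/((1-s)q)$ are therefore bounded in modulus by those of $(1-s)^{-3}$. Hence $|y_k|\lesssim(k+1)^3$.

(ii) Constants may now also depend on $Q$ and $R$, and $w$ is taken below a small constant. Translate the target to the origin, so that $x_0=-d\,(1,\dots,1)$.

A harmonic reference has output $p_{(1)}+p_{(2)}\sin wt+p_{(3)}\cos wt$ with $p\in\mathbb R^3$. Write $Hp$ for its state at $t=0$. A time shift maps $p$ to $\Omega p$, where $\Omega$ is orthogonal. Choose
$$T_e=\frac{w^5}nI,\qquad T_h=\frac{w^5}{2n}I,\qquad S_e=1,\qquad S_h=\frac{w^5}{2|1-e^{\mathrm iw}|^{2n}}.$$
Then $V_h=w^5\|p\|^2$. With $g\doteq(1,0,-1)$, we have
$$\|Hp\|\gtrsim w^2\|p\|,\qquad\|Hg\|\lesssim w^2.\tag{12}$$
For the first estimate, the central and second differences of three consecutive samples recover the two quadratures of the sinusoid, with factors $2\sin w$ and $2\cos w-2$. The second estimate follows from $1-\cos wt\le w^2t^2/2$.

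*The problem without inequality constraints.* Let $\|e\|_P^2$ be the least stage cost of steering $e$ to zero in $N$ steps, and let $A_Ke$ be the corresponding successor state. These matrices do not depend on $w$. Shifting the optimal sequence gives
$$\|A_Ke\|_P^2\le\|e\|_P^2-\|e\|_Q^2\le\varrho^2\|e\|_P^2$$
for some $\varrho<1$. Without inequalities, the HMPC problem is
$$V(x)=\min_p\ \|x-Hp\|_P^2+w^5\|p\|^2.$$
Along its closed loop, let $p_k$ be the minimizer, $e_k=x_k-Hp_k$ and $V_k=V(x_k)$. Then $x_{k+1}=H\Omega p_k+A_Ke_k$, so
$$e_{k+1}=A_Ke_k-H(p_{k+1}-\Omega p_k),\qquad V_{k+1}\le V_k-(1-\varrho^2)\|e_k\|_P^2.\tag{13}$$
Since $V_0\le w^5d^2$, we have $\|p_k\|\le d$ for all $k$. The optimality condition is
$$H^\top Pe_k=w^5p_k.\tag{14}$$

*The inequalities are inactive.* By (12) and (14), the $P$-orthogonal projection of $e_k$ on the range of $H$ has norm $\lesssim w^3d$. By (13), the complementary component of $e_{k+1}$ has $P$-norm at most $\varrho\|e_k\|_P$. That of $e_0$ is zero. Hence $\|e_k\|\lesssim w^3d$ for all $k$.

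The reference input has amplitude at most $w^nd\le w^3d$, and the planned inputs differ from it by $O(\|e_k\|)$. For $w=c_1d^{-1/3}$ with $c_1$ small, all the inequality constraints therefore hold. The loop just described is then the actual HMPC closed loop.

*Decay.* Let $J=\lceil2\pi/w\rceil$ and $E=\sum_{j=0}^J\|e_{k+j}\|^2$. For $j\in\mathbb Z_0^J$, (12)–(14) and the Cauchy–Schwarz inequality give
$$|\langle p_{k+j},g\rangle|\lesssim w^{-3}\|e_{k+j}\|,\qquad\|p_{k+j}-\Omega^jp_k\|\lesssim w^{-5/2}\sqrt E.$$
Also, $\langle\Omega^jp,g\rangle=p_{(1)}-p_{(2)}\sin wj-p_{(3)}\cos wj$. Comparing the sum of its squares with the integral over one period gives, for small $w$,
$$\frac{\|p_k\|^2}w\lesssim\sum_{j=0}^J\langle\Omega^jp_k,g\rangle^2\lesssim w^{-6}E.$$
Consequently $V_k\lesssim E\lesssim V_k-V_{k+J+1}$. Thus $V_k$ is nonincreasing and contracts by a fixed factor every $J+1\lesssim1/w$ samples. The claim follows from $\|x_k\|\lesssim w^{-5/2}\sqrt{V_k}$ and $V_0\le w^5d^2$. ∎
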